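# Partial Enumeration Is Nearly Optimal for Submodular Maximization under Matroid and Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Many subset selection tasks maximize a submodular function under a $k$-matroid constraint and $m$ knapsack constraints. The standard algorithms that use few oracle calls, including SPROUT, have approximation ratios linear in $m$. SPROUT can also enumerate larger seed sets, paying a factor of $n$ for each extra element. In this paper, we ask how much any algorithm can gain from each further factor of $n$. We prove that $\tilde O(n^C)$ oracle calls cannot give a ratio better than $m^{1-o(1)}/C$ for $1\le C\le m$, or better than $m/\mathrm{polylog}(m)$ for fixed $C$. The bound needs no complexity assumption, allows randomization and unlimited computation, and holds even when the objective is a matroid rank function. We then show that enumeration combined with greedy achieves the ratio $O(k+m\log(2m)/C)$. For fixed $k$, the best ratio is therefore $m^{1\pm o(1)}/C$.

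## Introduction

Submodular maximization models tasks such as summarization, recommendation and sensor placement, in which evaluating the objective is often the main expense. For monotone objectives, greedy achieves the ratio $k+1$ over the intersection of $k$ matroids (Fisher, Nemhauser, and Wolsey 1978), and local search achieves $k/2+o(k)$ (Singer and Thiery 2026).

With $m$ additional knapsacks, Chekuri, Vondrák, and Zenklusen (2014) obtained the ratio $O(k)$ by enumerating sets whose size grows with $m$. Faster algorithms pay for the knapsacks in the ratio. Following FANTOM (Mirzasoleiman, Badanidiyuru, and Karbasi 2016), DensitySearchSGS (Feldman, Harshaw, and Karbasi 2020) achieved roughly $k+2m$ with $\tilde O(n)$ oracle calls. For monotone objectives, Li et al. (2022) achieved roughly $k+7m/4$, and Badanidiyuru et al. (2020) achieved roughly $\max\{k,m\}$ by enumerating pairs.

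Gu, Bian, and Qian (2023) proposed SPROUT, which makes the enumeration depth $C$ a parameter. With $\tilde O(n^{C+1})$ calls, its stated ratio is roughly $(1/(k+m)+C/r)^{-1}$, where $r$ is the size of an optimal solution. The gain from $C$ vanishes as $r$ grows. This raises a question: **what is the best possible exchange rate between the exponent of $n$ and the dependence of the ratio on $m$?**

Known hardness results do not answer it. When $m$ grows with $n$, the ratio $m^{1-\epsilon}$ is NP-hard (Chekuri, Quanrud, and Torres 2019). For fixed $m$, the closest work is by Doron-Arad, Kulik, and Manurangsi (2024). Under Gap-ETH, they showed that a fixed exponent forces the ratio $\Omega(\sqrt m)$ and that a constant ratio forces the exponent $\Omega(\sqrt m)$. They also studied ratios close to one, as did Bringmann, Kulik, and Węgrzycki (2026). All these results concern linear objectives, which $n+1$ calls reveal completely, so they do not bound oracle calls. Doron-Arad, Kulik, and Shachnai (2024) proved an oracle bound for one matroid and one knapsack, which excludes a fully polynomial approximation scheme.

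| Result | Ratio | Resource | Assumption |
|---|---|---|---|
| DensitySearchSGS | at most $(1+\epsilon)(k+2m)+O(\sqrt m)$ | $\tilde O(n)$ calls | none |
| SPROUT, depth 1 | at most $(1+\epsilon)(k+m)+O(\sqrt m)$ | $\tilde O(n^2)$ calls | none |
| SPLIT (Theorem 2) | $O(k+m\log(2m)/C)$ | $\tilde O(n^C)$ calls, $C\le m$ | none |
| Doron-Arad, Kulik, and Manurangsi | $\Omega(\sqrt m)$ | time with a fixed exponent | Gap-ETH |
| **Theorem 1** | at least $m/\mathrm{polylog}(m)$ | $\tilde O(n^C)$ calls, fixed $C$ | none |
| **Theorem 1** | at least $m^{1-o(1)}/C$ | $\tilde O(n^C)$ calls, $C\le m$ | none |

*Table 1: Upper and lower bounds under $k$-matroid and $m$-knapsack constraints.*

In this paper, we determine the exchange rate up to a factor $m^{o(1)}$, as shown in Table 1. Our main result is a family of instances, called GRID, on which $\tilde O(n^C)$ calls cannot beat the ratio $m^{1-o(1)}/C$. It has two consequences:

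- For $k\le m$, the ratio of SPROUT is within a $\mathrm{polylog}(m)$ factor of the best achievable with any fixed exponent.
- For fixed $k$, a ratio independent of $m$ needs $n^{m^{1-o(1)}}$ calls. Thus, when the cost of an $O(k)$-approximation is quoted as $\mathrm{poly}(n)\cdot\exp(k,m,\epsilon)$, the degree of the polynomial must grow almost linearly with $m$.

The costs in GRID are rationals with $O(n\log m)$ bits. With $O(\log n)$-bit costs, the construction gives the weaker bound $m^{1/2-o(1)}/C$.

To show that the main bound is nearly tight, we also give a simple algorithm, SPLIT, assembled from known techniques.

## Preliminaries

Let $\mathcal N$ be a ground set of size $n$, and write $f(e\mid S)=f(S\cup e)-f(S)$. A function $f$ is submodular if $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'$. It is a matroid rank function if it is also integer-valued and monotone, with $0\le f(S)\le |S|$. A matroid is free if every set is independent. Logarithms and the entropy $H$ are in base 2.

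**Definition 1 (Problem).** Given a non-negative submodular function $f$, matroids $(\mathcal N,\mathcal I_1),\dots,(\mathcal N,\mathcal I_k)$ and non-negative modular costs $c_1,\dots,c_m$, maximize $f(S)$ subject to $S\in\mathcal I=\bigcap_i\mathcal I_i$ and $c_i(S)\le1$ for all $i\in[m]$. We denote the optimal value by $\mathrm{OPT}$.

**Definition 2 (Oracle Algorithm).** An algorithm receives the costs explicitly, and accesses $f$ and the matroids through value and membership oracles. It may query any set and use randomness and unlimited computation. It has ratio $\alpha$ if, on every instance, it returns a feasible $S$ with $\mathbb E[f(S)]\ge\mathrm{OPT}/\alpha$. The bound $\tilde O(n^C)$ on its calls may hide powers of $\log n$ and arbitrary factors depending on $k$, $m$ and $C$.

We use two published results. Brakensiek et al. (2026) combined them to study list recovery of codes.

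**Lemma 1 (Guruswami and Kopparty 2016).** *Let $p>qb$ be prime, let $\gamma$ generate $\mathbb F_p^*$, and let $B_x=\{\gamma^{(x-1)b+i}:0\le i<b\}$ for $x\in[q]$. Let $V$ be a space of univariate polynomials over $\mathbb F_p$ of degree less than $\Delta$, where $\dim V\le b\le\Delta<p$. Then*
$$\sum_{x\in[q]}\dim\{h\in V:h|_{B_x}=0\}\le\frac{(\Delta-1)\dim V}{b-\dim V+1}.$$

**Lemma 2 (Discrete Brascamp–Lieb inequality; Christ et al. 2013, in the form of Brakensiek et al. 2026, Theorem 1.8).** *Let $\pi_1,\dots,\pi_q$ be linear maps on a finite vector space $V$, and let $a>0$. If $\sum_x\dim\pi_x(V')\ge a\dim V'$ for every subspace $V'\subseteq V$, then $\sum_xH(\pi_x(h))\ge aH(h)$ for every random $h\in V$.*

## GRID Instances

In GRID, each element is a partial table of a multivariate polynomial, and the knapsacks force the chosen tables to agree. Every large feasible set then comes almost entirely from one polynomial. The objective gives a low value to all polynomials except a hidden one, and each oracle call rules out only a few candidates.

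**Parameters.** Fix integers $m,C\ge1$, $L\ge2$ and $t\in[m]$. Let
$$\epsilon=\frac1{4L},\qquad \lambda=4L\lceil\log(4m)\rceil,\qquad D=\left\lceil(4L\lambda^LC)^{1/(L-1)}\right\rceil,$$
$$q=\lambda D,\qquad K=q^L,\qquad d=L\lambda^{L-1}q,\qquad b=6t,\qquad\Delta=Db.$$
The optimal value will be $t$, while an algorithm with few calls will obtain about $LK$.

**Grids.** We call the members of $[q]^L$ *cells* and the members of $[t]$ *groups*. All lines below are axis-parallel. Each group $j$ has a grid $G_j=I_j^1\times\dots\times I_j^L$, where $I_j^i\subseteq[q]$ and $1\le|I_j^i|\le\lambda$. We require two properties:

- **(G1)** For each $i\in[L]$, the sets $I_j^i$ of any $q$ groups cover more than $(1-\epsilon)q$ members of $[q]$.
- **(G2)** The grids of any $K$ groups cover more than $(1-\epsilon)K$ cells.

Such grids exist by the usual argument for dispersers (see Zuckerman 1996). Draw $\lambda$ independent uniform cells for each $j$, and let $I_j^i$ consist of their $i$-th coordinates. In a universe of size $u\in\{q,K\}$, the probability that the samples of some $u$ groups all miss some set of density at least $\epsilon$ is at most $2^ut^ue^{-\epsilon\lambda u}\le2^{-u}$. The total failure probability is thus at most $(L+1)2^{-q}<1$.

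The *scope* $U_j$ is the union of all lines of $[q]^L$ that meet $G_j$. Note that $G_j\subseteq U_j$ and $|U_j|\le d$.

**Elements.** Take a prime $p>qb$ and the blocks $B_x$ of Lemma 1, and let $E=\bigcup_xB_x$. Let $\mathcal P$ be the set of $L$-variate polynomials over $\mathbb F_p$ with degree less than $\Delta$ in each variable.

We identify a cell $x$ with the box $B_{x_1}\times\dots\times B_{x_L}\subseteq E^L$. The *label* $g[x]$ is the restriction of $g\in\mathcal P$ to this box, and $g[U]=(g[x])_{x\in U}$. Define
$$A_g=\{(j,g[U_j]):j\in[t]\},\qquad A(Z)=\bigcup_{g\in Z}A_g,\qquad\mathcal N=A(\mathcal P).$$
A subset of $\mathcal N$ is *consistent* if it has at most one element from each group and its elements have equal labels on shared cells. Every $A_g$ is consistent.

A cell has $Q=p^{b^L}$ possible labels, and all occur because $\Delta\ge b$. Hence $Q\le n\le tQ^d\le Q^{2d}$. Since $D^L\ge4Cd$,
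$$|\mathcal P|=Q^{D^L}\ge n^{2C}.\tag{1}$$
Increasing $p$ makes $n$ arbitrarily large while the parameters above stay fixed.

**Knapsacks.** Number the labels of each cell by $[Q]$, and let $\eta=1/(2t+1)$. Create a knapsack for every group $j$, every $x\in U_j$, and each of the two maps $\sigma(a)=a$ and $\sigma(a)=Q+1-a$. In this knapsack, an element with label $a$ at $x$ costs
$$1-t\eta^{\sigma(a)}\ \text{ if it belongs to group }j,\qquad\qquad \eta^{\sigma(a)}\ \text{ otherwise}.$$
Elements whose scope does not contain $x$ cost zero.

There are at most $2dt$ knapsacks, since each compares one group with all the others at once. The use of one huge cost against many tiny ones follows Chekuri, Quanrud, and Torres (2019). The geometric scale lets it compare labels.

**Functions.** For $\mathcal F\subseteq\mathcal P$, define
$$\phi(Z,S)=|S\cup A(Z)|-(t-2K)|Z|,\qquad f_{\mathcal F}(S)=\min\Big\{t,\ \min_{Z\subseteq\mathcal F,\ |Z|\le2t}\phi(Z,S)\Big\}.$$
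This is a form of the matroid construction of Balcan and Harvey (2018). They apply it to a random expanding family, whereas ours must be described by few knapsacks. We will compare $f_{\mathcal P}$ with $f_{\mathcal P\setminus g}$. The idea of hiding one independent set among those allowed by a weight constraint appears in Doron-Arad, Kulik, and Shachnai (2024).

### Theoretical Analysis

Theorem 1 gives the lower bound, and its proof rests on four lemmas. Lemmas 3 and 4 describe the feasible sets. Lemma 5 shows that the sets $A_g$ overlap little, and Lemma 6 derives the properties of $f_{\mathcal F}$.

**Lemma 3.** *A set satisfies the knapsacks of GRID if and only if it is consistent. The same family of sets can also be described by $t^2$ knapsacks whose costs are multiples of $1/n$.*

*Proof.* An element of group $j$ costs more than $1/2$ in the knapsacks of that group, so at most one can be chosen. Suppose that an element of group $j$ and an element of another group have labels $a\ne a'$ at a cell $x$. Choose $\sigma$ with $\sigma(a')<\sigma(a)$. Then $\eta^{\sigma(a')}>t\eta^{\sigma(a)}$, so the pair violates the knapsack $(j,x,\sigma)$.

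Conversely, the elements of a consistent set that use this knapsack share one label $a$ at $x$. Their total cost is at most $1-t\eta^{\sigma(a)}+(t-1)\eta^{\sigma(a)}<1$.

For the second statement, we use the pairwise gadget of Doron-Arad, Kulik, and Manurangsi (2024). Give each group one knapsack in which its elements cost 1. For each pair $i<j$, number the restrictions $g[U_i\cap U_j]$ by integers $a\in[n]$ and add two knapsacks. Elements of group $i$ cost $(a/n,1-a/n)$ in them, and elements of group $j$ cost $(1-a/n,a/n)$. All other costs are zero. Two such elements fit together exactly when their numbers agree. ∎

The next proof uses interpolation in the manner familiar from testing product codes (e.g., Ben-Sasson and Sudan 2006).

**Lemma 4.** *For every consistent $S$, there is $g\in\mathcal P$ with $|S\setminus A_g|\le LK$.*

*Proof.* Let $J$ be the set of groups represented in $S$. While some line of $[q]^L$ meets the grids of at least one but fewer than $q$ groups of $J$, delete those groups from $J$. Each of the $Lq^{L-1}$ lines is used at most once, so at most $LK$ groups are deleted. If $J$ becomes empty, any $g$ works.

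Otherwise, let $R\subseteq E^L$ be the union of the cells in the remaining grids, and let $w:E^L\to\mathbb F_p$ be any function extending the labels in $S$. A line of $E^L$ meeting $R$ runs through a line of cells that meets at least $q$ remaining grids and lies in their scopes. By (G1), we obtain:

> $(*)$ Every line meeting $R$ has at least $(1-\epsilon)|E|$ points in $R$, and $w$ is a polynomial of degree less than $\Delta$ on that whole line.

We prove the following claim by induction on $s\le L$. If a nonempty $R\subseteq E^s$ and a function $w$ on $E^s$ satisfy $(*)$, then some polynomial $g$ with individual degrees less than $\Delta$ equals $w$ on all lines meeting $R$. For $s=L$, these lines cover $U_j$ for every $j\in J$, so the claim implies the lemma.

The case $s=1$ is immediate. Let $s\ge2$. Every nonempty slice of $R$, obtained by fixing one coordinate, inherits $(*)$. Slicing repeatedly shows that a nonempty set satisfying $(*)$ has density at least $(1-\epsilon)^L\ge3/4$ in its ambient space.

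Let $R_1$ and $R_2$ be the projections of $R$ on the first two coordinates. For $u\in R_1$ and $v\in R_2$, induction gives a polynomial $g_u$ on the slice $X_1=u$ and a polynomial $g'_v$ on the slice $X_2=v$.

Fix such $u$ and $v$. For at least $3/4$ of all $y\in E^{s-2}$, the line $(u,*,y)$ meets $R$, and hence $g_u(v,y)=w(u,v,y)$. Likewise, $g'_v(u,y)=w(u,v,y)$ for at least $3/4$ of all $y$. Thus $g_u(v,\cdot)-g'_v(u,\cdot)$ vanishes on at least half of $E^{s-2}$. By the Schwartz–Zippel lemma, a nonzero polynomial of these degrees vanishes on a fraction at most $L\Delta/|E|=L/\lambda\le1/4$. Therefore
$$g_u(v,\cdot)=g'_v(u,\cdot)\qquad\text{for all }u\in R_1,\ v\in R_2.$$

Since $|R_1|\ge(1-\epsilon)|E|\ge\Delta$, we can choose $\Delta$ values $u\in R_1$ and interpolate the corresponding $g_u$ in $X_1$ to obtain $g$. For each $v\in R_2$, the polynomials $g|_{X_2=v}$ and $g'_v$ agree at these $\Delta$ values of $X_1$, so they coincide. Hence $g=w$ on $R$. Every line meeting $R$ contains at least $\Delta$ points of $R$, so $g=w$ on that whole line. ∎

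**Lemma 5.** *Every nonempty $Z\subseteq\mathcal P$ with $|Z|\le3t$ satisfies $|A(Z)|\ge t|Z|-K(|Z|-1)$.*

*Proof.* First let $h$ be a random univariate polynomial of degree less than $\Delta$ that takes at most $3t$ values. Its support spans a space of dimension at most $b/2$. By Lemma 1, the restrictions $\pi_x$ to $B_x$ satisfy $\sum_x\dim\pi_x(V')\ge(q-2D)\dim V'$ for every subspace $V'$ of this span. Lemma 2 then gives
$$\sum_{x\in[q]}H(h\mid\pi_xh)\le2D\,H(h).\tag{2}$$

The same inequality holds for a random list $h=(h_1,h_2,\dots)$ of such polynomials that takes at most $3t$ values, with $\pi_x$ applied to each entry. Indeed,
$$H(h\mid\pi_xh)\le\sum_aH(h_a\mid h_{<a},\pi_xh_a).$$
Summing over $x$ and applying Eq. (2) conditionally on $h_{<a}$ gives the bound $2D\sum_aH(h_a\mid h_{<a})=2D\,H(h)$.

Now let $g$ be uniform in $Z$. For a cell $x$, let $T_i$ be the restriction of $g$ to $B_{x_1}\times\dots\times B_{x_i}\times E^{L-i}$. Then $T_0$ determines $g$, each $T_i$ is a function of $T_{i-1}$, and $T_L=g[x]$. Thus
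$$H(g\mid g[x])=\sum_{i=1}^LH(T_{i-1}\mid T_i).$$
For fixed $x_1,\dots,x_{i-1}$, the table $T_{i-1}$ is a list of univariate polynomials in $X_i$, and $T_i$ is its restriction to $B_{x_i}$. Averaging over cells and using Eq. (2) for lists, we get
$$\frac1K\sum_{x\in[q]^L}H(g\mid g[x])\le\frac{2DL\log(3t)}q\le\frac12.$$

Call a member of $Z$ *ambiguous* at $x$ if another member has the same label there. The entropy $H(g\mid g[x])$ is at least the probability that $g$ is ambiguous at $x$. Hence some $g\in Z$ is ambiguous on at most $K/2$ cells.

If the element $(j,g[U_j])$ belongs to $A(Z\setminus g)$, then $g$ is ambiguous on all of $G_j$. By (G2), this happens for fewer than $K$ groups. Thus $|A(Z)|\ge|A(Z\setminus g)|+t-K$. The lemma follows by induction, starting from $|A_g|=t$. ∎

**Lemma 6.** *Every $f_{\mathcal F}$ is a matroid rank function. Moreover:*

1. *$f_{\mathcal P}(S)\le(L+2)K$ for every consistent $S$.*
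2. *$f_{\mathcal P\setminus g}(A_g)=t$ for every $g\in\mathcal P$.*
3. *For every $S\subseteq\mathcal N$, fewer than $t$ polynomials $g$ satisfy $f_{\mathcal P\setminus g}(S)\ne f_{\mathcal P}(S)$.*

*Proof.* For $|Z|\le2t$, Lemma 5 gives
$$\phi(Z,S)\ge K|Z|\ge|Z|.\tag{3}$$
So $f_{\mathcal F}$ is non-negative. It is integer-valued and monotone, and taking $Z=\emptyset$ shows that $f_{\mathcal F}(S)\le|S|$.

For submodularity, consider $S$ and $S'$. If either has value $t$, the required inequality follows from monotonicity and $f_{\mathcal F}\le t$. Otherwise, let $Z$ and $Z'$ be their minimizers. Both have size less than $t$ by Eq. (3), so their union and intersection are allowed in the minimum. With $Y=S\cup A(Z)$ and $Y'=S'\cup A(Z')$,
$$\begin{aligned}\phi(Z\cup Z',S\cup S')+\phi(Z\cap Z',S\cap S')&\le|Y\cup Y'|+|Y\cap Y'|-(t-2K)(|Z|+|Z'|)\\&=\phi(Z,S)+\phi(Z',S').\end{aligned}$$
This proves submodularity.

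For statement 1, take $g$ from Lemma 4 and note that $\phi(\{g\},S)=|S\setminus A_g|+2K$.

For statement 2, let $g\notin Z$ and $|Z|\le2t$. Lemma 5 applied to $Z\cup g$ gives
$$\phi(Z,A_g)\ge t(|Z|+1)-K|Z|-(t-2K)|Z|\ge t.$$

For statement 3, note that $f_{\mathcal P}\le f_{\mathcal P\setminus g}\le t$. If $f_{\mathcal P}(S)=t$, no $g$ changes the value. Otherwise, fix a minimizer $Z$ for $S$. It has size less than $t$, and removing any $g\notin Z$ leaves the minimum unchanged. ∎

**Theorem 1.** *Let $k,m,C\ge1$ and $L\ge2$ be integers, and let*
$$\Lambda=C^{1+2/(L-1)}\big(4L\lceil\log(4m)\rceil\big)^{8L}.$$
*Every algorithm for the problem in Definition 1 that uses $\tilde O(n^C)$ oracle calls has ratio at least $m/\Lambda$. If costs are restricted to multiples of $1/n$, its ratio is at least $\sqrt m/\Lambda$. Both bounds hold in each of the following special cases:*

- *(a) $f$ is a matroid rank function and all $k$ matroids are free.*
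- *(b) $f(S)=|S|$ and all matroids but one are free.*

*Taking $L=2$ gives $\Lambda=O(C^3\log^{16}(2m))$. Taking $L=1+\lceil\sqrt{\log m}\rceil$ gives $\Lambda=C\cdot2^{O(\sqrt{\log m}\,\log\log m)}=C\,m^{o(1)}$, uniformly for $C\le m$.*

*Proof.* Consider GRID for any $t\in[m]$, with either system of knapsacks from Lemma 3. Use $f_{\mathcal F}$ as the objective in case (a), and as the rank function of the matroid in case (b). Call $\mathcal F=\mathcal P$ the reference instance, and $\mathcal F=\mathcal P\setminus g$ instance $g$. All these instances have the same costs. By Lemmas 3 and 6, instance $g$ has $\mathrm{OPT}=t$.

Fix the random bits and run the algorithm on the reference instance. By Lemma 6, its output $S$ has value at most $(L+2)K$. In case (b), this is because independence gives $|S|=f_{\mathcal P}(S)$.

Call $g$ *exposed* if $f_{\mathcal P\setminus g}$ differs from $f_{\mathcal P}$ on a queried set or on $S$. By Lemma 6, at most $t\cdot\tilde O(n^C)$ polynomials are exposed. By Eq. (1), they form at most a $1/t$ fraction of $\mathcal P$ when $p$ is large enough.

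If $g$ is not exposed, the run on instance $g$ is identical and returns the same value. If $g$ is exposed, the value is at most $t$. Averaging over $g$ and the random bits shows that, on some instance $g$, the expected value is at most $(L+2)K+1\le3LK$. The ratio is therefore at least
$$\frac{t}{3LK}.\tag{4}$$

It remains to choose $t$. We have $D\le2(4L\lambda^LC)^{1/(L-1)}$ and $(L+1)/(L-1)\le3$. Hence
$$12LdK=12L^2\lambda^{2L}D^{L+1}\le1536\,L^5\,2^L\lambda^{5L}\,C^{1+2/(L-1)}\le\Lambda.$$
The last step uses $\lambda\ge8L\ge16$, which gives $1536L^5\le\lambda^{5L/2}$ and $2^L\le\lambda^{L/4}$.

The first bound is trivial if $m<\Lambda$. Otherwise $m\ge2d$, and we take $t=\lfloor m/(2d)\rfloor\ge m/(4d)$. Then Eq. (4) is at least $m/(12LdK)\ge m/\Lambda$.

For the second bound, take $t=\lfloor\sqrt m\rfloor$ and the $t^2$ knapsacks of Lemma 3. Then Eq. (4) is at least $\sqrt m/(6LK)\ge\sqrt m/\Lambda$. In both cases, zero-cost knapsacks bring the total to exactly $m$. ∎

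## SPLIT Algorithm

We now show that Theorem 1 is nearly tight. Let $W=\lceil\log(4m)\rceil$. An element is *light* if all its costs are at most $1/W$, and *heavy* otherwise.

SPLIT handles the heavy elements by enumeration. For the light elements it uses exponential prices, as in Azar and Gamzu (2012), and it handles non-monotonicity by the repeated greedy scheme of Gupta et al. (2010). The prices are the marginals of the potential
$$\Phi(S)=\sum_{i=1}^m2^{Wc_i(S)}.$$

**Algorithm 1: SPLIT**

1. Let $S_0$ be a best feasible set of at most $C$ elements.
2. Let $\mathcal V$ be the best value of a feasible set of at most one element, and let $\mathcal N'$ be the set of light elements.
3. For each $\tau=2^i\mathcal V/(16W)$ with $i=0,\dots,\lceil\log n\rceil$:
   - Let $S_1=\mathrm{Greedy}(\mathcal N',\tau)$ and $S_2=\mathrm{Greedy}(\mathcal N'\setminus S_1,\tau)$.
   - Find $S_3\subseteq S_1$ with $f(S_3)\ge\frac13\max_{T\subseteq S_1}f(T)$, using the deterministic linear-time algorithm of Buchbinder et al. (2015).
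4. Return the best set found.

**Algorithm 2: Greedy$(X,\tau)$**

1. Let $S=\emptyset$. Call $e\in X\setminus S$ *eligible* if $S\cup e\in\mathcal I$ and $f(e\mid S)\ge\tau\,\Phi(e\mid S)/m$.
2. While $\Phi(S)<2m$ and an eligible element exists, add one with the largest gain $f(e\mid S)$.
3. Return $S$.

**Theorem 2.** *For integers $1\le C\le m$, SPLIT achieves the ratio $O(k+m\log(2m)/C)$ with $O(k(n^C+n^2\log n))$ oracle calls. Consequently, for fixed $k$, the best ratio achievable with $\tilde O(n^C)$ calls is $m^{1\pm o(1)}/C$.*

*Proof.* Adding a light element at most doubles $\Phi$. So Greedy ends with $\Phi(S)<4m\le2^W$, and its output is feasible. The number of calls is immediate from the description.

Let $\mathrm{ALG}$ be the returned value, and let $O$ be the light part of an optimal solution. The heavy part has fewer than $mW$ elements. Splitting it into sets of size at most $C$ and using subadditivity gives
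$$\mathrm{OPT}\le f(O)+\lceil mW/C\rceil\,\mathrm{ALG}.\tag{5}$$

Since $\mathcal V\le\mathrm{OPT}\le n\mathcal V$, some iteration has $\mathrm{OPT}/(32W)\le\tau\le\mathrm{OPT}/(16W)$. Fix this iteration. If either run of Greedy ends with $\Phi(S)\ge2m$, then $f(S)\ge\tau(\Phi(S)-m)/m\ge\tau$. The ratio is then at most $32W$, which suffices because $C\le m$.

Otherwise, consider either run, with input $X$ and output $S$. We divide $(O\cap X)\setminus S$ into two parts.

*Elements that fail the price test against $S$.* Since $2^y-1\le y$ on $[0,1]$ and $c_i(O)\le1$, their gains with respect to $S$ sum to at most $\tau W\Phi(S)/m\le2W\tau$.

*Elements that pass it.* They passed it throughout the run, because the marginals of $f$ decrease and those of $\Phi$ increase. Each must therefore have been blocked by the matroids. Let $\delta_1\ge\delta_2\ge\dots\ge0$ be the greedy gains. In an intersection of $k$ matroids, the first $i$ chosen elements block at most $ki$ elements of the independent set $O$. An element first blocked at step $i$ has gain at most $\delta_i$. So these gains sum to at most $k\sum_i\delta_i\le kf(S)$.

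It follows that $f(S\cup(O\cap X))\le(k+1)f(S)+2W\tau$. As $S_1$ and $S_2$ are disjoint, submodularity and non-negativity give
$$f(O)\le f(S_1\cup O)+f(S_2\cup(O\setminus S_1))+f(O\cap S_1)\le(2k+5)\,\mathrm{ALG}+\mathrm{OPT}/4.$$
Together with Eq. (5), this proves the ratio.

For $C\ge3$, SPLIT uses $\tilde O(n^C)$ calls. For $C\le2$, DensitySearchSGS achieves the ratio $O(k+m)$ with $\tilde O(n)$ calls. Theorem 1 supplies the matching lower bound. ∎

## Conclusion

This paper studies how the number of oracle calls trades against the approximation ratio under $k$-matroid and $m$-knapsack constraints. For fixed $k$ and $C\le m$, the best ratio with $\tilde O(n^C)$ calls is $m^{1\pm o(1)}/C$. Enumeration combined with greedy attains it, and neither randomization nor unlimited computation does substantially better. Two questions remain open here: whether the $m^{o(1)}$ gap can be made polylogarithmic for all $C$, and what the full trade-off is for costs with $O(\log n)$ bits.
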